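\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{One Update Rule for the Parallel Sampling\\ of Four Growth Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Machta and Greenlaw showed that {\em invasion percolation\/} (with or
without trapping), {\em Eden growth}, {\em ballistic deposition\/} and
{\em restricted solid-on-solid growth\/} can be sampled on any graph of
$N$ sites in $O(\log^2 N)$ parallel time with polynomially many
processors. We give a short, self-contained proof based on one update
rule that is linear in the $(\min,+)$ algebra. Three choices of its two
parameters give the last three models, and a fourth computes path weights
that determine the invasion order. A sequence of updates is a matrix
product, which is evaluated by doubling. The distributions are exact. As in
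the original theorem, heights and numbers of growth steps are polynomially
bounded, neighboring solid-on-solid heights initially differ by at most
one, and the time bound for Eden and solid-on-solid growth holds in
expectation.
\end{abstract}

\section{Introduction}

Simple growth rules produce fractal clusters and rough surfaces. The rules
add one particle at a time, and each particle changes the places open to
the next. It is natural to ask whether a simulation must repeat this long
chain of events.

Machta and Greenlaw~\cite{MaGr} showed that for invasion percolation, Eden
growth, ballistic deposition and restricted solid-on-solid (RSOS) growth
it need not. On any graph of $N$ sites, a polynomially long history of each
model, started from a legal configuration with polynomially bounded
heights, can be sampled exactly in $O(\log^2 N)$ time by polynomially many
processors. For Eden and RSOS growth the bound is on the expected time. The
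present paper gives a simpler proof of this theorem.

The original argument uses two families of algorithms. The first passes to
a waiting time model. It is exact for invasion percolation but approximate
for Eden and RSOS growth. The second is meant to be exact, and needs a
separate construction and correctness argument for each model: a graph of
list positions for Eden growth, a comparison of ancestor sets in two graphs
for RSOS growth, and a weighted space-time graph for ballistic deposition.
The proof for trapping is left to a technical report, which we have not
seen. We know of no later simplification; see~\cite{GrMa} for a conference
version and~\cite{Mac} for a review.

Our key step is to notice that those three constructions are unnecessary.
An attempt to grow at a site $v$, successful or not, is already an update
of the form
\[
x_v \leftarrow \min\{\,a+x_v,\; b+\min_{u\sim v}x_u\,\},
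\]
with $(a,b)=(0,0)$ for Eden growth, $(-1,0)$ for ballistic deposition and
$(1,1)$ for RSOS growth. Such updates are matrices and can be multiplied in
any grouping, so there is no need to find out first which attempts succeed.
The same rule computes minimum weight paths. Invasion percolation and
trapping then take one paragraph of proof each.

The ingredients have precedents. From~\cite{MaGr} we keep the random lists,
the use of powers of two as invasion weights, and the test for trapped
sites. The $(\min,+)$ form of the RSOS rule was used by
Sudijono~\cite[Section 3.1]{Su} to bound fluctuations. Path and matrix
descriptions of ballistic deposition appear in~\cite{Pe,GoNeSaSc}, and the
Eden update is that of an additive process in the sense of
Harris~\cite{Ha}. Solving recurrences by doubling goes back to Kogge and
Stone~\cite{KoSt}, and $(\max,+)$ recurrences have long been used to
simulate queues and Petri nets in parallel~\cite{GrLuMi,BaCa}. An induction
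related to our Lemma~\ref{le-invasion}, for bond weights, appears
in~\cite{Mo}. Deleting trapped sites afterwards is also a known sequential
technique~\cite{Mas}. Our contribution is to derive the whole theorem from
one rule, with short complete proofs for the two invasion models.

Section~\ref{se-parallel} shows how to iterate the rule in parallel.
Section~\ref{se-growth} defines the models and connects them to the rule.
The theorem is stated and proved in Section~\ref{se-algorithms}, and
Section~\ref{se-discussion} compares the two proofs.

\section{Parallel computation}
\label{se-parallel}

\subsection{The probabilistic P-RAM}
\label{su-pram}

We use the machine of~\cite{MaGr}, the probabilistic CREW P-RAM. Its
processors run synchronously and share a memory in which they may read, but
not write, the same cell simultaneously. Integer arithmetic has unit cost,
and a processor can draw a uniform element of $\{1,\ldots,m\}$ in one step.
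We also bound the depth of logspace uniform Boolean circuits of bounded
fan-in that take the random draws as inputs. This is the sense in
which~\cite{MaGr} places the models in {\bf RNC}$^2$. The circuit bound
shows that the running time does not depend on unit cost arithmetic with
long integers.

Three standard routines will be needed. A list of $n$ distinct numbers is
sorted by counting, for each, the smaller ones. Marked entries are
extracted from a list, in order, by counting the marks before each. A
uniform permutation of $\{1,\ldots,n\}$ is the product of the
transpositions $(i\;j_i)$, $2\le i\le n$, with independent $j_i$ uniform on
$\{1,\ldots,i\}$~\cite[Section 3.4.2]{Kn}, and this product is formed in a
binary tree. Each routine takes $O(\log n)$ time with $n^2$ processors. On
numbers of polynomially many bits, each has circuits of polynomial size and
depth $O(\log^2 n)$.

\subsection{The parallel update algorithm}

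Let $G=(V,E)$ be an undirected graph with $N\ge2$ sites, and write
$u\sim v$ if $\{u,v\}\in E$. A {\em state\/} gives each site a value
$x_v\in\mathbb Z\cup\{\infty\}$. A {\em move\/} is specified by a set
$A\subseteq V$ and parameters $a_v,b_v\in\mathbb Z\cup\{\infty\}$. It
performs
\begin{equation}
\label{eq:move}
x_v \leftarrow \min\{\,a_v+x_v,\; b_v+\min_{u\sim v}x_u\,\}
\end{equation}
simultaneously at all $v\in A$ and leaves the other values alone. An empty
minimum is $\infty$.

\begin{lemma}
\label{le-moves}
Let an initial state $x(0)$ and a list of $T$ moves be given, where $T$ and
the bit lengths of all finite numbers are bounded by a polynomial in $N$.
The successive states $x(1),\ldots,x(T)$ can be computed in $O(\log^2N)$
time with $O(TN^3/\log N)$ processors, or by a uniform circuit of
polynomial size and depth $O(\log^2N)$.
\end{lemma}

\begin{proof}
Every move has the form $x\mapsto M\otimes x$, where
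$(M\otimes x)_v=\min_u[M_{vu}+x_u]$. For $v\in A$ take $M_{vv}=a_v$ and
$M_{vu}=b_v$ when $u\sim v$. For $v\notin A$ take $M_{vv}=0$. All other
entries are $\infty$. Since addition distributes over minima, such maps
compose by the associative product
$(M\otimes M')_{vu}=\min_k[M_{vk}+M'_{ku}]$. Let $M_t$ be the matrix of
move $t$.

\begin{tabbing}
{\bf Parallel Update Algorithm}\\
\hspace*{.25in}\={\bf beg}\={\bf in}\\
\>\>{\bf for all} $t$ {\bf in parallel do} $P_t\leftarrow M_t$;\\
\>\>{\bf for} \=$l\leftarrow 0$ {\bf to} $\lceil\log_2T\rceil-1$ {\bf do}\\
\>\>\>{\bf for all} $t>2^l$ {\bf in parallel do}
$P_t\leftarrow P_t\otimes P_{t-2^l}$;\\
\>\>{\bf for all} $t$ {\bf in parallel do} $x(t)\leftarrow P_t\otimes x(0)$;\\
\>{\bf end}.
\end{tabbing}

After $l$ rounds, $P_t$ represents the last $\min(t,2^l)$ of the first $t$
moves, so the output is correct. There are $O(\log N)$ rounds. A product
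consists of $N^2$ minima of $N$ sums and takes $O(\log N)$ time with
$O(N^3/\log N)$ processors. A product also has circuit depth $O(\log N)$:
all entries have polynomial length, addition and comparison have
logarithmic depth, and a minimum can be selected after comparing all pairs
at once.
\end{proof}

\subsection{Minimum weight paths}
\label{su-paths}

Give each site a weight $w(v)$, either a non-negative integer of polynomial
length or $\infty$. The weight of a path is the sum over all its sites. For
a source set $R$, let $d(v)$ be the least weight of a path from $R$ to $v$.
Start with $x=w$ on $R$ and $x=\infty$ elsewhere, and repeat the move with
$A=V$, $a_v=0$, $b_v=w(v)$. This is Bellman's recursion~\cite{Be}. After
$k$ moves, $x_v$ is the least weight of a walk from $R$ to $v$ with at most
$k$ bonds, so $x=d$ once $k\ge N$. As all the moves are equal, it suffices
to square one matrix $\lceil\log_2N\rceil$ times. Thus $d$ is found in
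$O(\log^2N)$ time with $O(N^3/\log N)$ processors.

\section{Growth models on arbitrary graphs}
\label{se-growth}

\subsection{The growth rules}
\label{su-rules}

Invasion percolation and Eden growth enlarge a {\em cluster\/} of sites,
starting from a given nonempty set $S\subseteq V$. The {\em perimeter\/}
consists of the sites outside the cluster that have a neighbor in it. The
two surface models change non-negative integer {\em heights\/} $h_v$,
starting from given values. A model stops when no step is possible.

\begin{description}
\item[Invasion percolation.] The sites receive independent uniform labels
in $[0,1]$. Each step adds the perimeter site of smallest label. With {\em
trapping}, a sink $s'\in V$ is given, and the choice is restricted to
perimeter sites joined to $s'$ by a path disjoint from the cluster.

\item[Eden growth.] The {\em allowed\/} sites are the perimeter sites. Each
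step adds a uniformly chosen allowed site.

\item[Ballistic deposition.] Every site is allowed. Each step chooses $v$
uniformly and sets $h_v\leftarrow\max\{h_v+1,\max_{u\sim v}h_u\}$.

\item[RSOS growth.] A maximum height $H$ is given. The initial heights are
at most $H$ and differ by at most one across each bond. A site $v$ is
allowed if $h_v<H$ and no neighbor is lower. Each step raises a uniformly
chosen allowed site by one, which preserves both conditions on the heights.
\end{description}

These are the models of~\cite{MaGr}. There an RSOS surface is described by
the space-time sites $[v,k]$ with $k\le h_v$, and our conditions on the
initial heights say that these sites form an allowed cluster.

\subsection{Growth attempts as moves}

In the last three models, an {\em attempt\/} at $v$ carries out the growth
step at $v$ if $v$ is allowed and does nothing otherwise. For RSOS growth
we adjoin a {\em ceiling site\/} of fixed height $H-1$, adjacent to every
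site and never attempted. A site is then allowed exactly when no neighbor
is lower.

\begin{lemma}
\label{le-attempt}
An attempt at $v$ is the move~{\rm(\ref{eq:move})} with $A=\{v\}$ and the
following state and parameters.
\begin{center}
\rm
\begin{tabular}{llrr}
Model & $x_u$ & $a_v$ & $b_v$\\ \hline
Eden growth & $0$ in the cluster, $1$ outside & $0$ & $0$\\
Ballistic deposition & $-h_u$ & $-1$ & $0$\\
RSOS growth & $h_u$ & $1$ & $1$
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
In the first row the new $x_v$ is $0$ exactly when $v$ or a neighbor is in
the cluster. The second row is the deposition rule with the signs reversed.
In the third, the new value is $1+\min\{h_v,\min_{u\sim v}h_u\}$. If no
neighbor is lower, this is $h_v+1$. Otherwise the lowest neighbor has
height exactly $h_v-1$, and the value remains $h_v$.
\end{proof}

\subsection{Invasion percolation and minimum weight paths}

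Fix distinct labels, and let $\pi(v)\in\{1,\ldots,N\}$ be the rank of the
label of $v$. Let $c(1),\ldots,c(L)$ be the complete invasion order without
trapping. It lists exactly the sites outside $S$ that are connected to $S$.
Put $w=0$ on $S$ and $w(v)=2^{\pi(v)}$ elsewhere, and let $d$ be the least
path weight from $S$.

\begin{lemma}
\label{le-invasion}
$0<d(c(1))<d(c(2))<\cdots<d(c(L))$.
\end{lemma}

\begin{proof}
Give $c(k)$ the index $k$ and the sites of $S$ the index $0$. Write $d_k$
for the value of $d$ at index $k$, and suppose that $0=d_0<\cdots<d_n$ for
some $n<L$. For $1\le k\le n$ the site $c(k)$ has a neighbor of smaller
index, so $d_k\le d_{k-1}+w(c(k))$. On a lightest path from $S$ to
$c(n+1)$, let $v$ be the first site of index greater than $n$, and let
$m\le n$ be the index of the preceding site. Then $v$ was on the perimeter
at steps $m+1,\ldots,n$ and was passed over each time. The weights chosen
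at those steps are therefore distinct powers of two below $w(v)$, and their
sum is less than $w(v)$. Hence
\[
d_n\;\le\;d_m+\sum_{k=m+1}^{n}w(c(k))\;<\;d_m+w(v)\;\le\;d_{n+1}.
\qedhere
\]
\end{proof}

\subsection{Trapping}

Call $c(n)$ {\em free\/} if it is joined to $s'$ by a path that avoids
$S\cup\{c(1),\ldots,c(n-1)\}$.

\begin{lemma}
\label{le-trap}
With the same labels, the invasion order with trapping is the subsequence
of free sites in $c(1),\ldots,c(L)$.
\end{lemma}

\begin{proof}
In either model, let $U$ be the current set of sites joined to $s'$ by a
path disjoint from the cluster. A neighbor of a site of $U$ lies in $U$ or
in the cluster. So a site of $U$ is on the perimeter exactly when it has a
neighbor outside $U$. Whenever either model takes a site from $U$, it
therefore takes the one of smallest label among those with a neighbor
outside $U$. The set $U$ then becomes the component of $s'$ in what is left
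of it, or becomes empty if $s'$ was taken. This description depends on $U$
alone. The model with trapping makes no other steps, and the other steps of
the model without trapping leave $U$ unchanged. Both begin with the same
$U$, and neither stops while a site of $U$ has a neighbor outside $U$.
Hence they take the same sites from $U$ in the same order.
\end{proof}

\section{Fast parallel algorithms for the models}
\label{se-algorithms}

\begin{theorem}[Machta and Greenlaw]
Consider the models of Section~\ref{su-rules} on any graph of $N$ sites.
Let $K$, $H$ and the initial heights be bounded by a fixed polynomial in
$N$, with $K$ at most the number of steps the model can make. A
probabilistic CREW P-RAM with polynomially many processors can sample, with
exactly the correct distribution,
\begin{enumerate}
\item[\rm(a)] the complete order of invasion percolation, with or without
trapping, in $O(\log^2N)$ time with $O(N^3/\log N)$ processors;
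\item[\rm(b)] the first $K$ steps of ballistic deposition in $O(\log^2N)$
time;
\item[\rm(c)] the first $K$ steps of Eden or RSOS growth in $O(\log^2N)$
expected time.
\end{enumerate}
The same outputs are computed from the random draws by uniform circuits of
polynomial size and depth $O(\log^2N)$, always in cases {\rm(a)} and
{\rm(b)}, and with probability at least $1-1/N$ in case {\rm(c)}.
\end{theorem}

\subsection{Random weights: proof of (a)}

\begin{tabbing}
{\bf Parallel Invasion Algorithm}\\
\hspace*{.25in}\={\bf beg}\={\bf in}\\
\>\>1. \=Draw a uniform permutation $\pi$. Put $w=0$ on $S$ and
$w=2^{\pi}$ elsewhere.\\
\>\>2. Compute the least path weights $d$ from $S$.\\
\>\>3. Sort the sites with $0<d<\infty$ by $d$, obtaining
$c(1),\ldots,c(L)$.\\
\>\>4. (Trapping only.) Put $w'(c(k))=2^{N-k}$, and $w'=\infty$ on all
other sites.\\
\>\>\>Compute the least path weights $d'$ from $s'$.\\
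\>\>\>Keep the sites $c(n)$ with $d'(c(n))<2^{N-n+1}$.\\
\>{\bf end}.
\end{tabbing}

The ranks of independent uniform labels form a uniform permutation, so
Steps 1--3 are correct by Lemma~\ref{le-invasion}. In Step 4, a path that
meets $S\cup\{c(1),\ldots,c(n-1)\}$ weighs at least $2^{N-n+1}$. A simple
path to $c(n)$ that avoids this set consists of sites $c(k)$ with $k\ge n$,
and so weighs less than $2^{N-n+1}$. The step thus keeps exactly the free
sites, and Lemma~\ref{le-trap} applies. All numbers have $O(N)$ bits, and
the resource bounds are those of Sections~\ref{su-pram}
and~\ref{su-paths}.

\subsection{Random lists: proof of (b) and (c)}

One algorithm serves all three models. Take $T=K$ for ballistic deposition
and any polynomially bounded $T\ge NK$ for the other two.

\begin{tabbing}
{\bf Parallel Growth Algorithm}\\
\hspace*{.25in}\={\bf beg}\={\bf in}\\
\>\>1. \=Draw independent uniform sites $v_1,\ldots,v_T$.\\
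\>\>2. Compute the states $x(1),\ldots,x(T)$ produced by attempts at these
sites.\\
\>\>3. Append to the output, in order, the pairs $(v_t,x(t))$ with
$x(t)\ne x(t-1)$.\\
\>\>4. If there are fewer than $K$ pairs in all, set $x(0)\leftarrow x(T)$
and go to Step 1.\\
\>\>\>Otherwise return the first $K$.\\
\>{\bf end}.
\end{tabbing}

By Lemmas~\ref{le-moves} and~\ref{le-attempt}, one pass takes $O(\log^2N)$
time with polynomially many processors, and has the same order of circuit
depth. In ballistic deposition every attempt is a growth step, so one pass
proves (b).

For (c), the passes together reproduce one sequence of independent uniform
attempts. A failed attempt changes nothing. Given the past, the next
successful attempt is therefore uniform on the allowed sites, and the
output has exactly the law of the model. Until $K$ steps have been made
some site is allowed, so the mean wait for each success is at most $N$. The
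number $\tau$ of attempts needed thus satisfies $\mathbb E\tau\le NK$, and
the mean number of passes is $\mathbb E\lceil\tau/T\rceil\le2$. By Markov's
inequality one pass suffices with probability at least $1-NK/T$. Taking
$T=N^2K$ gives the circuit statement and completes the proof. \qed

\section{Discussion}
\label{se-discussion}

For Eden growth, ballistic deposition and RSOS growth, the effect of a list
of attempts on every possible starting configuration is recorded by one
matrix. Different stretches of the history can therefore be processed
independently and joined afterwards. Invasion percolation needs one more
fact, that a waiting site outweighs all the sites chosen ahead of it
together.

The present proof also avoids two steps that fail as printed in the arXiv
version of~\cite{MaGr}. First, the invasion argument there uses the claim
that two paths whose weights differ by less than $w(v)$ either both contain
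$v$ or both avoid it. The weights $8$ and $4+2$, with $w(v)=4$, show that
this is false. Lemma~\ref{le-invasion} does not use it. Second, the exact
RSOS algorithm accepts a space-time site when each of its ancestors is
joined to it by some path that respects the order of the random list. On a
single bond $\{1,2\}$ with a flat start, the list
\[
[2,2],\quad[1,1],\quad[2,1],\quad[1,2],\quad[1,3]
\]
makes $[1,3]$ pass this test, although its predecessor $[2,2]$ was proposed
too early and was never placed. Lemma~\ref{le-attempt} removes the need for
such a test.

We have not tried to minimize hardware. For invasion percolation the
processor bound is that of~\cite{MaGr}. For Eden growth, $T=NK$ gives
$O(N^5/\log N)$ processors, against $O(N^6/\log N)$ for the path subroutine
of~\cite{MaGr} applied to a list of length $N^2$. The approximate waiting
time samplers of~\cite{MaGr} are not needed for the theorem, but they
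remain cheaper in processors and random numbers when an exact distribution
is not required.

\end{document}
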